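# A Plan-Size Barrier for Meta Learning Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnostic flowchart should reach a decision quickly, survive small errors in the model behind it, and be small enough to inspect. Mutti et al. (2025) meta learn such flowcharts for a collection of $M$ bandits with separation $\lambda$ and classification-coefficient $C$, with regret $\lambda^{-2}C$ up to logarithmic factors. In this paper, we show that the three requirements conflict. Suppose that the mean reward may be perturbed by $\varepsilon=\lambda/4$ at each test, which their soft splits tolerate. We construct collections on which every plan with at most $M^{cC}$ nodes has regret $\Omega(M^{1/2-\delta})$, where $c>0$ depends only on $\delta$. A tree with $M^C$ leaves has regret logarithmic in $M$. The lower bound is unconditional, and it allows randomization, arbitrary statistics, merged branches and repeated tests. For $\varepsilon<\lambda/4$, the critical exponent of the size drops from $\Theta(C)$ to $(\log C)^{\Theta(\varepsilon/\lambda)}$. Consequently, the largest perturbation that fast plans of a fixed polynomial size can tolerate is $\Theta(\lambda/\log\log C)$.

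## 1 Introduction

In a *latent bandit* (Maillard and Mannor, 2014; Hong et al., 2020), an agent plays for $H$ rounds against an unknown member of a known collection of $M$ bandits. The members could be patient groups, and the arms could be examinations and treatments. If any two members differ by $\lambda$ on some arm, the agent can first *classify* the bandit and then *exploit* its best arm.

Mutti et al. (2025) measure the cost of this approach by a *classification-coefficient* $C$. Roughly, every set of candidates admits a test that discards a $1/C$ fraction of them. They prove regret bounds of order $\lambda^{-2}C$, up to logarithms. Their algorithm DT-ECE also writes the whole exploration plan in advance as a decision tree, so that a person can review it. To absorb estimation errors, the tree uses *soft splits*, in which a candidate close to the threshold is passed to both children.

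Here we ask how small such a plan can be. Soft splits duplicate candidates, so a shallow tree may have far more than $M$ leaves. The natural remedy is to let branches merge, as they do in clinical flowcharts. Indeed, a flowchart with $O(M^2)$ nodes always exists: keep one candidate and test it against the next. However, it performs $M-1$ tests, whereas the tree performs at most $C\log M$.

We show that a plan cannot in general be both small and fast. There is a critical size above which a tree needs logarithmically many tests, and below which every flowchart needs polynomially many.

| Perturbation of the means | Critical size |
|---|---|
| $\lambda/4\le\varepsilon<\lambda/2$ | $M^{\Theta(C)}$ |
| $0<\varepsilon<\lambda/4$, with $C$ large | $M^{(\log C)^{\Theta(\varepsilon/\lambda)}}$ |

For trees, a similar trade-off is known in nearest neighbor search (Indyk, 2001; Andoni et al., 2008). It says little about flowcharts. A flowchart with $T$ binary tests unfolds into a tree with up to $2^T$ leaves, so a bound of $M^\rho$ on trees gives only $T\ge\rho\log_2M$. Our main technical contribution is a method that gives $T\ge M^{\Omega(1)}$.

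The paper proceeds as follows. Section 2 defines plans and perturbations. Section 3 gives the upper bounds and shows that the tree of DT-ECE can have $2^{M-1}$ leaves. Section 4 contains the lower bounds, and Section 5 discusses earlier work. All proofs are in the Appendix.

## 2 Problem setting

Let $\mathbb M$ be a collection of $M$ bandits, called *tasks*, with a common set of arms and rewards in $[0,1]$. We take a single context, so our lower bounds also apply to the contextual setting. The *nominal* mean of arm $k$ in task $i$ is $\mu_{ik}$. We use the classification-coefficient of threshold tests,

$$
C_\lambda(\mathbb M)=\max_{S\subseteq[M],\,|S|>1}\ \min_{k,b}\ \frac{|S|}{\min\big(|\{i\in S:\mu_{ik}\le b\}|,\ |\{i\in S:\mu_{ik}\ge b+\lambda\}|\big)} .
$$

It is finite exactly when any two tasks differ by at least $\lambda$ on some arm. Up to ties and discretization, its denominator is the score that the greedy step of DT-ECE maximizes.

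Let $C'_\lambda$ be the coefficient in Equation 2 of Mutti et al. (2025), with distances measured between means. Then $C'_{\lambda/2}\le C_\lambda\le2C'_\lambda$. The first inequality holds because every task is at least $\lambda/2$ away from one side of a split. The second follows by considering a median task.

**Meta training.** The designer knows $H$ and all nominal means, has unlimited computation, and outputs a *plan*. A plan has a finite set of nodes and a start node. At step $t$, in node $v$, it pulls an arm $k_t(v)$ for $n_t(v)\ge1$ rounds. It then moves to a node drawn from a distribution that depends only on $t$, $v$ and the rewards of this step.

The *size* of a plan is its number of nodes. The plan is a *tree* if its possible moves form a rooted tree with self-loops at the leaves. Any algorithm with a clock and $b$ bits of memory is a plan of size $2^b$.

**Test.** The plan faces an unknown task $i$. At each step, an *$\varepsilon$-perturbation* selects a reward distribution whose mean is within $\varepsilon$ of the nominal one. The rewards of that step are drawn independently from it. The selection may be random and may depend on $i$, $t$ and the current node. A perturbation is *static* if it fixes one distribution per arm in advance.

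Writing $A_h$ for the arm pulled in round $h$, the regret of a plan is

$$
\mathrm{Reg}^\varepsilon_H=\sup_{i,\ \varepsilon\text{-perturbations}}\ \mathbb E\sum_{h=1}^H\Big(\max_k\mu_{ik}-\mu_{iA_h}\Big).
$$

We assume $0<\varepsilon<\lambda/2$, since larger perturbations can make two separated tasks identical. We also assume $\lambda\le1/4$ and $H\ge2$.

**Notation.** Logarithms are natural unless a base is shown, and $z_+=\max(z,0)$. A distribution and its product measures share the same symbol. A *density* is a nonnegative function with mean one.

## 3 Robust plans with decision trees

We first record what trees achieve. The choice of bands in the proof is due to Indyk (2001).

**Theorem 3.1.** *Let $C_\lambda(\mathbb M)\le C$. Put $(\lambda_0,\rho_0)=(\lambda/2,\,C)$, and $(\lambda_r,\rho_r)=\big(\lambda/(4r),\,(\log_2C)^{1/r}\big)$ for integers $r\ge1$. If $\varepsilon<\lambda_r$, there is a binary tree of threshold tests with depth at most $C\log M$, at most $M^{\rho_r}$ leaves, and*

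$$
\mathrm{Reg}^\varepsilon_H=O\!\left(\frac{C\log M\,\log H}{(\lambda_r-\varepsilon)^2}\right).
$$

The case $r=0$ is essentially DT-ECE. It tolerates $\varepsilon=\lambda/4$, the estimation accuracy that Mutti et al. (2025, Lemma 4.1) require for classification.

Taking $r=\max(1,\lceil\log_2\log_2C\rceil)$ gives at most $M^2$ leaves. The tolerance then shrinks by a factor of order $\log\log C$, and the regret bound grows by the square of that factor.

### 3.1 Size of the greedy tree

The running time stated in Theorem 4.2 of Mutti et al. (2025) relies on their tree having $O(M^2)$ nodes. This can fail.

**Proposition 3.2.** *There is a $\lambda$-separated collection with $\binom M2$ arms on which Algorithms 4 and 5 of Mutti et al. (2025), given the exact means, build a tree with $2^{M-1}$ leaves.*

This does not affect their regret, since the visited path can be computed at test time. It does prevent writing the plan down. We next show that the difficulty is not specific to their algorithm.

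## 4 Necessity of large plans

Our first lower bound matches the exponent $\rho_0=C$ up to a constant factor.

**Theorem 4.1.** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $\varepsilon\ge\lambda/4$ and $1/c\le C\le M^c$. There is a collection of $M$ Bernoulli tasks, with at most $M+3C\log M$ arms and $C_\lambda(\mathbb M)\le C$, on which every plan of size at most $M^{cC}$ has*

$$
\mathrm{Reg}^\varepsilon_H\ge\tfrac18\min\{H,\ M^{1/2-\delta}\}.
$$

For example, take $C=\log M$, $H=M$, $\lambda=1/4$ and $\varepsilon=1/16$. A soft-split tree has polylogarithmic regret, while every plan of polynomial size has regret $\Omega(M^{0.49})$. In terms of memory, fast robust classification needs $\Omega(C\log M)$ bits, although its answer takes only $\log_2M$ bits.

The theorem also has a consequence that involves no perturbation. Consider any acyclic flowchart of soft splits with bands of width $\lambda$, in which a node may keep extra candidates so that branches can merge. If it has depth $D$, the proof of Theorem 3.1 gives $\mathrm{Reg}_H^{\lambda/4}=O(D\lambda^{-2}\log H)$. On our collection, it therefore has more than $M^{cC}$ nodes or depth $\Omega(\lambda^2M^{1/2-\delta}/\log M)$.

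Narrower bands reduce the exponent, but no fixed ratio $\varepsilon/\lambda$ keeps it bounded.

**Theorem 4.2.** *Let $q=\lceil\lambda/(2\varepsilon)\rceil$ and $R=(\log C)^{1/(6q)}$. Suppose $R\ge200$ and $M\ge C^{100}$. There is a collection of $M$ Bernoulli tasks, with at most $M+3C\log M$ arms and $C_\lambda(\mathbb M)\le C$, on which every plan of size at most $M^{R/100}$ has*

$$
\mathrm{Reg}^\varepsilon_H\ge\tfrac18\min\big\{H,\ M^{(\log C)^{-1/3}}\big\}.
$$

To summarize the bounds, fix $\lambda,\varepsilon,C$ and let $H=M\to\infty$. Let $\rho^*$ be the infimum of the $\rho$ such that all collections with $C_\lambda(\mathbb M)\le C$ have plans of size at most $M^\rho$ and regret $M^{o(1)}$.

**Corollary 4.3.** *Let $C$ be large enough in terms of $\varepsilon/\lambda$. If $\varepsilon\ge\lambda/4$, then $\rho^*=\Theta(C)$. If $\varepsilon<\lambda/4$, then*

$$
\tfrac1{100}(\log C)^{\varepsilon/(6\lambda)}\le\rho^*\le(\log_2C)^{8\varepsilon/\lambda}.
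$$

*Moreover, for fixed $\rho\ge2$ and $C\to\infty$, the supremum of the $\varepsilon$ with $\rho^*\le\rho$ is $\Theta(\lambda/\log\log C)$.*

### 4.1 Hard collections

A *channel* is a distribution $P$ on pairs $(a,\xi)\in\mathcal A\times\mathcal X$ of a *level* and a *reading*. Both sets are finite, and the marginals $\pi$ and $\omega$ have full support. Every level and reading has a height $\mathrm{ht}\in[0,1]$. We call $a$ and $\xi$ *compatible* if $P(a,\xi)>0$. We require that:

1. compatible pairs differ in height by at most $\varepsilon/\lambda$;
2. there are levels of heights $0$ and $1$, each of probability at least $p$.

Put $K=\lceil32p^{-1}\log M\rceil$ and $J=K|\mathcal X|$. Draw $a_1,\dots,a_M\in\mathcal A^K$ independently from the product measure $\pi$. The resulting collection has two kinds of Bernoulli arms:

- *Probe* $k\in[K]$ has mean $\frac14+\lambda\,\mathrm{ht}(a_{ik})$ in task $i$.
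- *Treatment* $k_i^*$ has mean $\frac34$ in task $i$ and $\frac14$ in every other task.

Our perturbations only replace the level of a probe by a compatible reading. In task $i$, every pull other than $k^*_i$ costs at least $1/4$, under both the nominal and the perturbed means.

**Lemma 4.4.** *With probability at least $3/4$, $C_\lambda(\mathbb M)\le16/p$.*

### 4.2 From compression to regret

The plan is designed after the tasks are drawn, and it has enough nodes to memorize them. A union bound over plans is therefore not available. We instead approximate the behavior of all small plans within one class of simple functions.

Let $(a,x)\in\mathcal A^K\times\mathcal X^K$ have independent coordinates with law $P$, and write $f^\circ(a)=\mathbb E[f(x)\mid a]$. For $\Lambda\ge1$, call the channel *$(B,\gamma,\Lambda)$-compressible* if there is a set $\mathcal D$ of at most $e^J$ functions $\mathcal A^K\to[-\Lambda,\Lambda]$ with the following property:

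> For every $\omega$-density $f\le B$, some $g\in\mathrm{conv}(\pm\mathcal D)$ satisfies $\mathbb E_\pi|f^\circ-g|\le\gamma$.

**Lemma 4.5.** *Suppose the channel is $(B,\gamma,\Lambda)$-compressible. With probability at least $3/4$ over the collection, the following holds for all $N$, all $T$ and every plan of size $N$. There is an $\varepsilon$-perturbation under which, for a uniformly random task $i$,*

$$
\mathbb P\big(k_i^*\text{ is pulled in the first }T\text{ steps}\big)\le200\,T\left(\gamma+\frac{N|\mathcal X|}{B}+\frac{\Lambda J^{3/2}}{\sqrt M}\right).
$$

The idea is to run the plan on a fresh task, outside the collection, and record the probability flow along its edges. We replace each edge flow by a simple function of the task. The result is nearly a valid flow for fresh tasks. By uniform convergence, it is also nearly valid for the tasks in the collection, and the perturbation can steer the plan along it. Since the simple functions are bounded, little of this flow reaches the correct treatment.

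### 4.3 Two compressible channels

**The sign channel.** Let $p=16/C$. The reading $\xi$ is uniform in $\{-1,1\}$ and has height $1/2+\xi/4$. The level $a$ equals $\xi$ with probability $2p$ and equals $0$ otherwise. Its height is $(1+a)/2$. This is a channel whenever $\varepsilon\ge\lambda/4$.

**Lemma 4.6.** *For every $\delta\in(0,1/2)$ there is $c_1>0$ such that, for $C\ge1/c_1$ and $M\ge3$, the sign channel is $(M^{c_1C},\,2M^{-1/2},\,M^{\delta/4})$-compressible.*

**The ladder channel.** Take $q\ge2$ and $R\ge200$ as in Theorem 4.2, and put

$$
\kappa=\frac1{3R^{2q-2}},\qquad m=\frac R{2\kappa},\qquad u_1=w=e^{-m^2},\qquad u_{j+1}=u_j^{R^2}.
$$

Level $j\in\{0,\dots,q\}$ has height $j/q$. Reading $j\in\{0,\dots,q-1\}$ has height $(j+\frac12)/q$. Set

$$
P(j,j-1)=u_j\quad(1\le j\le q),\qquad P(j,j)=u_j^R\quad(1\le j<q),
$$

and give the remaining mass to $(0,0)$. Compatible heights differ by $1/(2q)\le\varepsilon/\lambda$. The smallest level probability is $p=u_q$, and

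$$
\log(16/p)=\tfrac94R^{6q-4}+\log16\le\log C.
$$

**Lemma 4.7.** *Under the assumptions of Theorem 4.2, the ladder channel is $(M^{R/48},\,M^{-\kappa/24},\,M^{1/5})$-compressible.*

### 4.4 Static misspecification

Lemma 4.5 uses a perturbation that reacts to the current node. Against trees, a fixed error in the model suffices, and it forces a larger regret.

**Theorem 4.8.** *The constant $c$ and the collections in Theorems 4.1 and 4.2 can be chosen so that every tree obeying the respective size bound has regret at least $\frac18\min\{H,M^{0.9}\}$ on some task under a static $\varepsilon$-perturbation.*

## 5 Related work

**Meta learning and latent bandits.** The setting, the coefficient and the soft-split plans come from Mutti et al. (2025). Their lower bound concerns unrestricted algorithms and does not grow with $M$ for fixed $C$. We know of no earlier size–regret lower bound for flowcharts in this setting.

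**Nearest neighbor search.** Classifying a statically perturbed task is a nearest neighbor problem in $\ell_\infty$. Indyk (2001) builds trees of size about $M^\rho$ with approximation $O(\log_\rho\log d)$ in dimension $d$. Andoni et al. (2008) prove this optimal for decision trees and for a constant number of cell probes; see also Braverman and Ko (2018). The doubly exponential weights of our ladder follow their hard distribution, and Theorem 4.8 is a bandit counterpart of their tree bound. Ko and Song (2020) obtain polynomial query-time bounds for approximation below $3$, assuming the strong exponential time hypothesis. Theorems 4.1 and 4.2 are unconditional, but they use adaptive perturbations and do not imply cell-probe bounds.

**Learning with bounded memory.** Raz (2016), Beame et al. (2017) and Garg et al. (2018) prove time–space lower bounds for learners that receive random tests. Our plans choose their tests and may repeat them. In ordinary stochastic bandits, a constant number of words gives nearly optimal regret (Liau et al., 2018), although limited memory becomes costly when there are few batches (Huang et al., 2026).

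**Interpretability and robustness.** Moshkovitz et al. (2021) bound the size of trees for separated data in terms of the dimension. Kosoy and Pathak (2026) study the computational hardness of robust bandits. Our plans must be far larger than the collection itself, whatever the computation spent on them.

**Techniques.** Realizing a flow by a memoryless rule goes back to Derman and Strauch (1966). Lemma 4.6 uses the low-degree likelihood ratio (Hopkins and Steurer, 2017). Lemma 4.7 combines a duality argument in the style of Gowers (2010) with the tensorization approach to global hypercontractivity (Keevash et al., 2024; Keller et al., 2023).

## 6 Conclusion

A small classification-coefficient guarantees a fast and robust plan, but that plan may have to be very large. At the tolerance of DT-ECE, the size $M^{\Theta(C)}$ of its tree is optimal among all plans with subpolynomial regret. A fixed polynomial size requires reducing the tolerance by a factor of order $\log\log C$, and this reduction suffices.

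Our results are asymptotic, with large constants. They count the states of a plan, so they do not exclude a short program that generates it. Two questions remain open. The first is whether the regret exponent $1/2$ in Theorem 4.1 can be raised to $1$, which pairwise elimination attains. The second is whether that theorem holds for static perturbations and plans that are not trees.

## A Auxiliary Lemmas

The first lemma is the standard combination of symmetrization, contraction and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**Lemma A.1.** *Let $\mathcal G$ be the convex hull of $n$ functions with values in $[-\Lambda,\Lambda]$. Let $\ell(a,z)$ be $1$-Lipschitz in $z$, and let $a,a_1,\dots,a_M$ be i.i.d. Then*

$$
\mathbb E\sup_{g\in\mathcal G}\Big(\frac1M\sum_i\ell(a_i,g(a_i))-\mathbb E_a\,\ell(a,g(a))\Big)\le2\Lambda\sqrt{\frac{2\log n}M}.
$$

The second is Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9).

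**Lemma A.2.** *For $f:\{-1,1\}^K\to\mathbb R$ and $0\le\eta\le1$, under the uniform measure, $\sum_S\eta^{|S|}\hat f(S)^2\le\|f\|_{1+\eta}^2$.*

The third is proved in Section B.3.

**Lemma A.3.** *Let $m\ge4$, let $z$ be a vector in a Euclidean space, and let $Y$ be a bounded random vector with mean zero. Then*

$$
\mathbb E\|z+Y\|^m\le\big(\|z\|^2+3m\,\mathbb E\|Y\|^2\big)^{m/2}+(2m)^m\,\mathbb E\|Y\|^m .
$$

## B Proofs

### B.1 Proofs of Section 3

#### B.1.1 Proof of Theorem 3.1

Each node carries a set $S$ of tasks, starting from $[M]$. A singleton is a leaf, which pulls the optimal arm of its task forever. At any other node, take $(k,b)$ with at least $|S|/C$ tasks on each side of the interval $(b,b+\lambda)$. We specify below a band $[y,y']\subseteq[b,b+\lambda]$ of length $2\lambda_r$.

The node pulls $k$ for $n=\lceil\log(2H^2)/(2(\lambda_r-\varepsilon)^2)\rceil$ rounds. If the average reward is at most $(y+y')/2$, it moves to $\{i\in S:\mu_{ik}<y'\}$. Otherwise it moves to $\{i\in S:\mu_{ik}>y\}$. Both children are nonempty and have at most $(1-1/C)|S|$ tasks. Hence the depth is at most $C\log M$.

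The true task is kept whenever the average is less than $\lambda_r$ away from its nominal mean. By Hoeffding's inequality, each test fails with probability at most $H^{-2}$. At most $H$ tests are performed, so the regret is at most $nC\log M+1$.

For $r=0$, the band is the whole interval, and there are at most $2^{C\log M}\le M^C$ leaves.

For $r\ge1$, put $\rho=\rho_r\ge1$ and $y_j=b+j\lambda/(2r)$. Let $l_j$ and $l'_j$ be the fractions of $S$ with mean at most $y_j$ and less than $y_j$, respectively. After reflecting the means if necessary, $l'_r\le1/2$. Some $j\in[r]$ satisfies $(l'_j)^\rho\le l_{j-1}$, since otherwise

$$
1/C\le l_0<(l'_r)^{\rho^r}\le2^{-\log_2C}=1/C.
$$

Use the band $[y_{j-1},y_j]$. The children hold fractions $l'_j$ and $1-l_{j-1}$ of $S$, and $(l'_j)^\rho+(1-l_{j-1})^\rho\le1$. By induction, the subtree at $S$ has at most $|S|^\rho$ leaves. ∎

#### B.1.2 Proof of Proposition 3.2

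For each pair $i<j$, create an arm with mean $\frac12-\frac{3\lambda}4$ in task $i$, mean $\frac12+\frac{3\lambda}4$ in task $j$, and mean $\frac12$ elsewhere.

Their greedy step ranges over arms and over thresholds $b$ in a $\lambda/4$-grid. It maximizes the smaller of the numbers of tasks in $S$ with $\mu\le b-\lambda/2$ and with $\mu>b+\lambda/2$. For the arm of the pair $(i,j)$, this score is positive exactly when $i,j\in S$ and $b\in[\frac12-\frac\lambda4,\frac12+\frac\lambda4)$. The grid contains such a $b$.

The children $\{\mu\le b+\lambda/2\}$ and $\{\mu>b-\lambda/2\}$ are then $S\setminus\{j\}$ and $S\setminus\{i\}$. The tree is therefore complete, of depth $M-1$. ∎

### B.2 Proofs of Section 4

#### B.2.1 Proof of Lemma 4.4

A set of $n<16/p$ tasks is split with ratio $n$ by the treatment of any of its members.

Fix a set of $n\ge16/p$ tasks. Call a probe bad if fewer than $pn/2$ of these tasks have height $0$, or fewer than $pn/2$ have height $1$. By the Chernoff bound, a probe is bad with probability at most $2e^{-pn/8}\le e^{-pn/16}$. All $K$ probes are bad with probability at most $M^{-2n}$.

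A union bound over sets gives failure probability at most $\sum_{n\ge16}M^{-n}\le1/4$. Any probe that is not bad splits the set with ratio at most $2/p$. ∎

#### B.2.2 Proof of Lemma 4.5

**Step 1: the good event.** Let $\mathcal G$ be the convex hull of $\pm\mathcal D$ and the constants $\pm1$. It has at most $e^{2J}$ generators. Consider the $J+1$ losses

$$
\ell_0(a,z)=|z|,\qquad\ell_{k,\xi}(a,z)=\big|z-z_+\mathbf 1\{P(a_k,\xi)>0\}\big|\quad(k\in[K],\ \xi\in\mathcal X).
$$

They are $1$-Lipschitz and positively homogeneous in $z$. For each loss, the supremum in Lemma A.1 has mean at most $4\Lambda\sqrt{J/M}$. It is nonnegative because $0\in\mathcal G$. Apply Markov's inequality to the sum of these suprema. With probability at least $3/4$,

$$
\frac1M\sum_i\ell(a_i,g(a_i))\le\mathbb E_\pi\,\ell(a,g(a))+\zeta,\qquad\zeta=\frac{32\Lambda J^{3/2}}{\sqrt M},\tag{1}
$$

for all these losses and all $g\in\mathcal G$. This event does not refer to a plan. Fix a collection satisfying it, and then any plan of size $N$.

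**Step 2: exact flows.** Let $j_t(v)$ be the index of the probe $k_t(v)$. If $k_t(v)$ is a treatment, set $j_t(v)=1$; the reading will then be ignored. Let $Q_t(v'\mid v,\xi)$ be the probability of moving from $v$ to $v'$ when the pulled arm has mean $\frac14+\lambda\,\mathrm{ht}(\xi)$ if it is a probe, and mean $\frac14$ if it is a treatment.

For a real array $\phi=(\phi_t(v,\xi))$, define

$$
\mathrm{out}_t\phi(v)=\sum_\xi\phi_t(v,\xi),\qquad\mathrm{in}_t\phi(v)=\sum_{v',\xi}\phi_{t-1}(v',\xi)\,Q_{t-1}(v\mid v',\xi),
$$

with $\mathrm{in}_1\phi$ the indicator of the start node. Call $\phi$ a *flow* if $\mathrm{out}_t\phi=\mathrm{in}_t\phi$ for all $t$. Averages of flows are flows. In this proof, $\|\cdot\|$ is the sum of the absolute entries at a given step.

For $x\in\mathcal X^K$, let $\nu_x$ be the Bernoulli bandit in which probe $k$ has mean $\frac14+\lambda\,\mathrm{ht}(x_k)$ and every treatment has mean $\frac14$. Then

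$$
F_t(v,\xi;x)=\mathbb P_{\nu_x}(\text{step }t\text{ is at }v)\,\mathbf 1\{x_{j_t(v)}=\xi\}
$$

is a flow with entries in $[0,1]$. So are $\bar F=\mathbb E_\omega F$ and $\Phi(a)=\mathbb E[F\mid a]$. The entries of $\bar F_t$ sum to one. Also, $\Phi_t(v,\xi;a)=0$ unless $\xi$ is compatible with coordinate $j_t(v)$ of $a$.

**Step 3: simple approximate flows.** If $\bar F_t(v,\xi)\ge1/B$, then $F_t(v,\xi;\cdot)/\bar F_t(v,\xi)$ is a density bounded by $B$. Let $g_{t,v,\xi}\in\mathcal G$ be the approximation given by compressibility. Otherwise let $g_{t,v,\xi}=0$. Define

$$
\phi_t(v,\xi;a)=\bar F_t(v,\xi)\,g_{t,v,\xi}(a).
$$

Summing the errors over the two kinds of entries gives

$$
\mathbb E_\pi\|\phi_t(a)-\Phi_t(a)\|\le\gamma':=\gamma+N|\mathcal X|/B.\tag{2}
$$

Let $e_t=\mathrm{out}_t\phi-\mathrm{in}_t\phi$. Since $\Phi(a)$ is a flow and $Q_{t-1}$ is stochastic, (2) gives $\mathbb E_\pi\|e_t(a)\|\le2\gamma'$.

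Since $\bar F$ is a flow, $e_t(v;\cdot)$ is a linear combination of members of $\mathcal G$ whose absolute coefficients sum to $2\,\mathrm{out}_t\bar F(v)$. It is thus $2\,\mathrm{out}_t\bar F(v)$ times a member of $\mathcal G$. Applying (1) with $\ell_0$ and summing over $v$,

$$
\frac1M\sum_i\|e_t(a_i)\|\le2\gamma'+2\zeta.\tag{3}
$$

Set $\psi^i_t(v,\xi)=\phi_t(v,\xi;a_i)_+$ if $\xi$ is compatible with $a_{i,j_t(v)}$ and $k_t(v)\ne k_i^*$. Set it to zero otherwise. Then

$$
|\phi_t(v,\xi;a_i)-\psi_t^i(v,\xi)|\le\ell_{j_t(v),\xi}\big(a_i,\phi_t(v,\xi;a_i)\big)+\Lambda\bar F_t(v,\xi)\,\mathbf 1\{k_t(v)=k_i^*\}.
$$

This loss vanishes at $\Phi_t(v,\xi;a)$. By (2), its $\pi$-means at $\phi_t$ therefore sum to at most $\gamma'$. Each pair $(t,v)$ pulls the treatment of at most one task. So (1) gives

$$
\frac1M\sum_i\|\phi_t(a_i)-\psi^i_t\|\le\gamma'+\zeta+\Lambda/M.\tag{4}
$$

**Step 4: the perturbation.** In task $i$, at step $t$ and node $v$, draw $\xi$ with probability proportional to $\psi^i_t(v,\xi)$. If all these weights vanish, take any compatible reading. Give a probe the mean $\frac14+\lambda\,\mathrm{ht}(\xi)$, and leave treatments unchanged. This is an $\varepsilon$-perturbation.

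Fix $i$ and drop it from the notation. Let $\sigma_t(v,\xi)$ be the probability that step $t$ is at $v$ with reading $\xi$, and that none of the steps $1,\dots,t$ pulls $k_i^*$. For every $v$,

$$
\sum_\xi|\sigma_t(v,\xi)-\psi_t(v,\xi)|\le|\mathrm{in}_t\sigma(v)-\mathrm{out}_t\psi(v)|.
$$

Indeed, the left side is zero if $k_t(v)=k_i^*$. Otherwise, the two vectors are multiples of one probability vector, with total masses $\mathrm{in}_t\sigma(v)$ and $\mathrm{out}_t\psi(v)$.

Sum over $v$, and compare $\mathrm{in}_t\sigma$ successively with $\mathrm{in}_t\phi$, $\mathrm{out}_t\phi$ and $\mathrm{out}_t\psi$. This yields

$$
\|\sigma_t-\phi_t\|\le\|\sigma_{t-1}-\phi_{t-1}\|+\|e_t\|+2\|\phi_t-\psi_t\|,
$$

where the first term is absent for $t=1$. Moreover, the entries of $\phi_T$ sum to $1+\sum_{t\le T}\sum_ve_t(v)$. Therefore

$$
1-\sum_{v,\xi}\sigma_T(v,\xi)\le2\sum_{t\le T}\big(\|e_t\|+\|\phi_t-\psi_t\|\big).
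$$

The left side is the probability of pulling $k_i^*$ within $T$ steps. By (3) and (4), its average over $i$ is at most $T(6\gamma'+6\zeta+2\Lambda/M)$, which gives the claim. ∎

#### B.2.3 Proof of Lemma 4.6

Choose $d\in(0,1)$ with $d\log(1/d)+130d\le\delta/4$. Put

$$
c_1=e^{-2/d}/64,\qquad B=M^{c_1C},\qquad\eta=2pe^{2/d}=\frac1{2c_1C}\le\frac12 .
$$

Then $B^\eta=\sqrt M$.

Let $|a|$ count the nonzero coordinates of $a$, and let $W=130\log M$. Since $2pK\le65\log M$,

$$
\mathbb P(|a|>W)\le\exp\big((e-1)2pK-W\big)\le M^{-2}.
$$

Write $a^S=\prod_{k\in S}a_k$. Let $\mathcal D$ consist of the $2^K$ functions

$$
g_x(a)=\mathbf 1\{|a|\le W\}\sum_{|S|\le d\log M}a^Sx^S,\qquad x\in\{-1,1\}^K .
$$

When $|a|\le W$, the sum has at most $d^{-d\log M}(1+d)^W\le M^{\delta/4}$ nonzero terms. Hence $|g_x|\le M^{\delta/4}$.

Let $f\le B$ be a density. Since $\mathbb E[x_k\mid a]=a_k$, we have $f^\circ(a)=\sum_S\hat f(S)a^S$. The monomials $a^S$ are orthogonal under $\pi$, with squared norms $(2p)^{|S|}$. As $\mathbb Ef^{1+\eta}\le B^\eta$, Lemma A.2 gives

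$$
\sum_S\eta^{|S|}\hat f(S)^2\le B^{2\eta}=M.
$$

Thus $\|f^\circ\|_2\le\sqrt M$. The part of $f^\circ$ of degree above $d\log M$ has squared norm at most $(2p/\eta)^{d\log M}M=1/M$.

The function $g=\mathbb E_\omega[f(x)g_x]$ lies in $\mathrm{conv}(\mathcal D)$. It equals the low-degree part of $f^\circ$ on $\{|a|\le W\}$ and vanishes elsewhere. By Cauchy–Schwarz,

$$
\mathbb E_\pi|f^\circ-g|\le M^{-1/2}+\|f^\circ\|_2\,\mathbb P(|a|>W)^{1/2}\le2M^{-1/2}.\qquad∎
$$

#### B.2.4 Proof of Lemma 4.7

A *subcube* of $\mathcal A^K$ is obtained by fixing some coordinates. For $h:\mathcal A^K\to[-1,1]$, let $\theta(h)$ be the maximum of $|\mathbb E_\pi[h\mathbf 1_E]|$ over subcubes $E$. Let $G(x)=\mathbb E[h(a)\mid x]$. We first prove that

$$
\mathbb E_\omega|G|^m\le\big(M^{1/30}\,\theta(h)\big)^{\kappa(m-2)}.\tag{5}
$$

**Step 1: estimates in one coordinate.** The definition of $P$ gives, for levels and readings $j\ge1$ respectively,

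$$
u_j\le\pi(j)\le\pi(\{a\ge j\})\le2u_j,\qquad u_j^R\le\omega(j)\le\omega(\{\xi\ge j\})\le2u_j^R.\tag{6}
$$

In particular, $\sum_a\pi(a)^{1-\kappa}\le1+q\sqrt{2w}\le2$.

Let $P(\cdot\mid j)$ be the law of the level given reading $j$, and let

$$
\chi_j=\sum_a\frac{P(a\mid j)^2}{\pi(a)}-1.
$$

For $j\ge1$, this law is supported on $\{j,j+1\}$, and $P(j+1\mid j)\le u_{j+1}/u_j^R\le\pi(j+1)^{1/2}$. For $j=0$, we have $P(a\mid0)\le\pi(a)/\omega(0)\le2\pi(a)$. It follows that

$$
\chi_0\le4w^R,\qquad\chi_j\le2/u_j\ \ (j\ge1),\qquad\sum_a|P(a\mid j)-\pi(a)|\,\pi(a)^{-\kappa}\le d_j,\tag{7}
$$

where $d_0=4$ and $d_j=4u_j^{-\kappa}$ for $j\ge1$.

Put $\beta_j=(2m)^md_j^{m-2}$. Using $\kappa m=R/2$, $q\le m$ and $w=e^{-m^2}$, we obtain

$$
3m\sum_j\omega(j)\chi_j\le12mq\,w^{R-1}\le w^2,\qquad\sum_j\omega(j)\beta_j\chi_j\le4q(8m)^mw\le\frac12.\tag{8}
$$

For a function $g$ from $\mathcal A$ to a Euclidean space, define

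$$
U_sg=\mathbb Eg+s(g-\mathbb Eg),\qquad\Delta_jg=\mathbb E[g\mid\xi=j]-\mathbb Eg .
$$

Let $V=\mathbb E\|g-\mathbb Eg\|^2$. Then $\|U_wg\|_2^2=\|\mathbb Eg\|^2+w^2V$, and Cauchy–Schwarz gives $\|\Delta_jg\|^2\le\chi_jV$. Lemma A.3, with $z=\mathbb Eg$ and $Y=\Delta_\xi g$, and the first part of (8) give

$$
\mathbb E_\xi\big\|\mathbb E[g\mid\xi]\big\|^m\le\|U_wg\|_2^m+(2m)^m\sum_j\omega(j)\|\Delta_jg\|^m.\tag{9}
$$

The second part of (8), with $w^2\le1/2$, gives

$$
\|U_wg\|_2^2+\sum_j\omega(j)\beta_j\|\Delta_jg\|^2\le\|g\|_2^2.\tag{10}
$$

**Step 2: tensorization.** For $S\subseteq[K]$ and $\alpha\in\mathcal X^S$, apply $\Delta_{\alpha_k}$ to $h$ in each coordinate $k\in S$, and $U_w$ in every other coordinate. Let $n_\alpha$ be the $L_2(\pi)$ norm of the result.

Apply (9) in the first coordinate, then to every resulting term in the second coordinate, and so on. Each time, hold the later coordinates fixed. Take the Euclidean space to be $L_2(\pi)$ over the earlier coordinates that received $U_w$. Do the same with (10). Operators on different coordinates commute, so

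$$
\mathbb E_\omega|G|^m\le\sum_{S,\alpha}\omega(\alpha)(2m)^{m|S|}n_\alpha^m,\qquad\sum_{S,\alpha}\omega(\alpha)\,n_\alpha^2\prod_{k\in S}\beta_{\alpha_k}\le\|h\|_2^2\le1.\tag{11}
$$

**Step 3: a uniform bound on $n_\alpha$.** For $b\in\mathcal A^S$, let $h_b$ be the restriction of $h$ to $a_S=b$. Let $U_s$ now act on all coordinates outside $S$, so that

$$
U_sh_b(a)=\sum_{I\subseteq S^c}s^{|I|}(1-s)^{|S^c\setminus I|}\,\mathbb E[h\mid a_S=b,\ a_I].
$$

Each conditional mean has absolute value at most $\theta(h)/(\pi(b)p^{|I|})$. Take $s=p^3$. Since $(1+p^2)^K\le M^{33p}\le M^{1/30}$,

$$
\|U_sh_b\|_2\le M^{1/30}\,\theta(h)/\pi(b).
$$

The operator $U_s$ multiplies the degree-$j$ orthogonal component by $s^j$, and $w=s^\kappa$. Hölder's inequality over these components gives

$$
\|U_wh_b\|_2\le\|U_sh_b\|_2^\kappa\,\|h_b\|_2^{1-\kappa}\le\big(M^{1/30}\theta(h)/\pi(b)\big)^\kappa .
$$

By the triangle inequality and (7),

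$$
n_\alpha\le\sum_b\|U_wh_b\|_2\prod_{k\in S}|P(b_k\mid\alpha_k)-\pi(b_k)|\le\big(M^{1/30}\theta(h)\big)^\kappa\prod_{k\in S}d_{\alpha_k}.
$$

Use this to bound $n_\alpha^{m-2}$ in the first sum of (11), and then apply the second inequality of (11). This proves (5).

**Step 4: duality.** Let $\Lambda=M^{1/5}$, and let $\mathcal D$ consist of the functions $\Lambda\mathbf 1_E$ for subcubes $E$. There are $(q+2)^K\le e^J$ of them. For a density $f\le B=M^{R/48}$, the minimax theorem gives

$$
\min_{g\in\mathrm{conv}(\pm\mathcal D)}\mathbb E_\pi|f^\circ-g|=\max_{|h|\le1}\big(\mathbb E_\pi[hf^\circ]-\Lambda\,\theta(h)\big).
$$

If $\theta(h)\ge1/\Lambda$, the expression in parentheses is nonpositive. Otherwise, (5) gives $\|G\|_m\le M^{-\kappa/12}$. By Jensen's inequality,

$$
\mathbb E_\pi[hf^\circ]=\mathbb E_\omega[fG]\le\big(\mathbb E_\omega[f|G|^m]\big)^{1/m}\le B^{1/m}M^{-\kappa/12}=M^{-\kappa/24}.\qquad∎
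$$

#### B.2.5 Proofs of Theorems 4.1 and 4.2

For both channels, $16/p\le C$ and $K\le3C\log M$. Take a collection satisfying Lemmas 4.4 and 4.5.

Suppose the bound of Lemma 4.5 is at most $1/2$. Then, in some task, the plan avoids the optimal arm for $T$ steps with probability at least $1/2$. Every step lasts at least one round, so the regret is at least $\min\{H,T\}/8$. It remains to choose $T$.

For Theorem 4.1, use the sign channel with $c\le\min(c_1/2,\delta/4)$ and $T=\lceil M^{1/2-\delta}\rceil$. We have $N|\mathcal X|/B\le2/M$ and $J\le6M^{\delta/4}\log M$. By Lemma 4.6, the bound is $O(M^{-3\delta/8}\log^{3/2}M)$. The assumptions force $M\ge(1/c)^{1/c}$, so this is at most $1/2$ once $c$ is small enough.

For Theorem 4.2, use the ladder channel. Put $\tau=(\log C)^{-1/3}=R^{-2q}$ and $T=\lceil M^\tau\rceil$. The assumptions give $J\le M^{1/50}$. By Lemma 4.7,

$$
\gamma=M^{-\kappa/24}\le M^{-2\tau},\qquad\frac{Nq}B\le\frac1M,\qquad\frac{\Lambda J^{3/2}}{\sqrt M}\le M^{-1/4}.
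$$

The bound is thus at most $1200M^{-\tau}$. This is below $1/2$ because $\tau\log M\ge100(\log C)^{2/3}$. ∎

#### B.2.6 Proof of Corollary 4.3

For $\varepsilon\ge\lambda/4$, combine Theorem 3.1 at $r=0$ with Theorem 4.1 at $\delta=1/4$.

For $\varepsilon<\lambda/4$, apply Theorem 3.1 with $r=\lceil\lambda/(4\varepsilon)\rceil-1\ge\lambda/(8\varepsilon)$. The lower bound follows from Theorem 4.2 and $q\le\lambda/\varepsilon$.

Finally, Theorem 3.1 gives $\rho^*\le2$ when $\varepsilon<\lambda/(4\lceil\log_2\log_2C\rceil)$. Theorem 4.2 gives $\rho^*\ge2\rho$ when $\varepsilon\ge6\lambda\log(200\rho)/\log\log C$. ∎

#### B.2.7 Proof of Theorem 4.8

For the sign channel, take $c\le2^{-46}$ and $\eta=2^{46}/C$. For the ladder, take $\eta=41/R$. In both cases $\eta\le1$, $C\le M^{1/100}$ and $J\le M^{1/50}$. Every reading has probability at least $1/C$, and the size bound gives $N^\eta\le M$.

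**Step 1: a moment bound.** For a nonempty product set $X\subseteq\mathcal X^K$, let $L_X(a)=\mathbb P(x\in X\mid a)/\omega(X)$. We claim that

$$
\mathbb E_\pi L_X^{41}\le\omega(X)^{-\eta}.\tag{12}
$$

Both sides factor over coordinates, so we may take $K=1$ and $X\ne\mathcal X$. For the sign channel, the left side is at most $1+2^{41}p\le2^\eta$.

For the ladder, first suppose $0\notin X$, and let $j=\min X$. Then $L_X$ vanishes below level $j$, is at most $1/\pi(j)$ at level $j$, and is at most $u_j^{-R}$ everywhere. By (6),

$$
\mathbb EL_X^{41}\le u_j^{-40}+2u_{j+1}u_j^{-41R}\le\tfrac12u_j^{-41}\le\omega(X)^{-\eta}.
$$

Now suppose $0\in X$, and let $j$ be the least reading outside $X$. Put $y(a)=\mathbb P(\xi\notin X\mid a)$ and $\bar y=\mathbb Ey\ge u_j^R$. The function $y$ vanishes below level $j$, and $y(j)\le w$. So $\mathbb Ey^2\le w\bar y+2u_{j+1}\le3w\bar y$, and

$$
\mathbb E(1-y)^{41}\le1-41\bar y+820\,\mathbb Ey^2\le1-(41-\eta)\bar y\le(1-\bar y)^{41-\eta}.
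$$

Dividing by $\omega(X)^{41}=(1-\bar y)^{41}$ proves (12).

**Step 2: the good event.** Let $\Gamma=M^{1/20}$ and $Z_X=L_X\mathbf 1\{\Gamma<L_X\le C\Gamma\}$. A variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Apply this to $Z_X/(C\Gamma)$, use Markov's inequality, and take a union bound over the at most $2^J$ product sets. With probability at least $1-(2/e)^J\ge3/4$, every $X$ satisfies

$$
\frac1M\sum_iZ_X(a_i)\le2\,\mathbb E_\pi Z_X+\frac{C\Gamma J}M\le2\Gamma^{-40}\omega(X)^{-\eta}+\frac{C\Gamma J}M.\tag{13}
$$

With positive probability, this event holds together with those of Lemmas 4.4 and 4.5. Fix such a collection.

**Step 3: the static perturbation.** Draw $i$ uniformly, and draw $x$ from its conditional law given $a_i$. Give probe $k$ the mean $\frac14+\lambda\,\mathrm{ht}(x_k)$ throughout. Up to the first selection of $k_i^*$, the run can be coupled with the run on the bandit $\nu_x$ of Section B.2.2.

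Condition on the independent uniform variables that generate the rewards and the moves. Let $X_{t,v}$ be the set of $x$ for which the run on $\nu_x$ is at $v$ at step $t$. Since the plan is a tree, $X_{t,v}$ is a product set. For each $t$, these sets partition $\mathcal X^K$ into at most $N$ parts.

Each step shrinks at most one factor. Along the run, $L_{X_{t,v}}(a_i)$ therefore starts at $1$ and grows by a factor of at most $C$ per step. If $k_i^*$ is selected within $T$ steps, then one of two events occurs:

1. It is selected at a step with $L_{X_{t,v}}(a_i)\le\Gamma$. Each pair $(t,v)$ selects at most one treatment, so this has probability at most $T\Gamma/M$.
2. At some step $t\le T$, we have $\Gamma<L_{X_{t,v}}(a_i)\le C\Gamma$. This has probability at most $\sum_{t\le T}\sum_v\omega(X_{t,v})\frac1M\sum_iZ_{X_{t,v}}(a_i)$.

By concavity, $\sum_v\omega(X_{t,v})^{1-\eta}\le N^\eta\le M$, where the sum runs over nonempty parts. By (13), the total probability is at most

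$$
T\left(\frac\Gamma M+\frac2M+\frac{C\Gamma J}M\right)\le3TM^{-0.92}.
$$

For $T=\lceil M^{0.9}\rceil$, this is at most $1/2$. Remove the conditioning, and then fix a pair $(i,x)$ for which the probability is at most $1/2$. This pair defines a task and a static perturbation with regret at least $\min\{H,T\}/8$. ∎

### B.3 Proof of Auxiliary Lemmas

#### B.3.1 Proof of Lemma A.3

The Hessian of $z\mapsto\|z\|^m$ has operator norm at most $m^2\|z\|^{m-2}$. Since $\mathbb EY=0$, Taylor's theorem gives

$$
\mathbb E\|z+Y\|^m\le\|z\|^m+\frac{m^2}2\,\mathbb E\big[\|Y\|^2(\|z\|+\|Y\|)^{m-2}\big].
$$

The factor $(\|z\|+\|Y\|)^{m-2}$ is at most $e\|z\|^{m-2}$ when $\|Y\|\le\|z\|/m$. Otherwise it is at most $((m+1)\|Y\|)^{m-2}$. Hence

$$
\mathbb E\|z+Y\|^m\le\|z\|^m+\frac{3m^2}2\|z\|^{m-2}\,\mathbb E\|Y\|^2+(2m)^m\,\mathbb E\|Y\|^m.
$$

By Bernoulli's inequality, the first two terms sum to at most $(\|z\|^2+3m\,\mathbb E\|Y\|^2)^{m/2}$. ∎
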